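# A Quadratic Limit on the Worst-Case Savings of Ex-Post Stable Renewable Energy Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case cost of ex-post stability is determined, up to an absolute constant, for renewable power producers that choose their own day-ahead commitments. Let $s$ be the fraction of the expected imbalance cost that full cooperation would save. Let $\kappa\in(0,1/2]$ be the smaller of the two normalized imbalance penalties. Aggregations are constructed, with $s$ near any prescribed value, in which no payoff allocation that lies in the ex-post core for all commitments has a pure or mixed Nash equilibrium saving more than $\kappa s^2+\varepsilon$. These aggregations have many producers with dependent generation, and the allocation may be tailored to their joint distribution. Conversely, the mechanism of Khazaei and Zhao is shown to have a mixed equilibrium for every joint density with finite means, and each of its equilibria saves at least $\kappa s^2/1000$. It is also shown that no ex-post stable mechanism can raise the constant in their slope condition for efficiency.

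## I. Introduction

Renewable power producers (RPPs) that sell power a day ahead must pay for their forecast errors. Pooling lets the errors cancel, and the resulting saving has to be divided. When an aggregator chooses the forward contract with knowledge of the joint distribution, the expected payoff can be divided so that no coalition prefers to leave [1], [2]. Recent work reconciles the members' forecasts [3] and compares allocation rules when commitments are set centrally [4].

The problem is harder when each RPP chooses its own commitment, as in the interface of Nayyar, Poolla and Varaiya [5]. The payoff allocation mechanism (PAM) then affects how much there is to divide. Khazaei and Zhao [6], [7] settle every deviation at the marginal price of the aggregation. Their PAM is *ex-post stable*: it lies in the core for all commitments and all realizations. It also has an efficient pure Nash equilibrium (NE), provided that the generations $X_i$ and their sum $Z$ satisfy [7, Theorem 2 and Corollary 1]

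$$\frac{d}{dz}\,\mathbb E[X_i\mid Z=z]\le 1\quad\text{for all } i \text{ and } z. \tag{1}$$

Kalathil *et al.* [8] obtain a parallel result for shared storage, and give an example in which marginal pricing has no pure NE. Such examples concern one particular rule. The core often contains other allocations, so a better selection from it might restore efficiency.

Two related results do not decide this question. Anupindi, Bassok and Zemel [9] coordinate inventory decisions with side payments, but obtain the core property at the first-best decisions. Goeree and Lien [10] prove an impossibility theorem for core-selecting auctions, but it rests on private values.

In this paper, we show that no selection from the core restores efficiency in general, and we measure what is lost. If cooperation saves a fraction $s$ of the imbalance cost, the fraction that an ex-post stable PAM can guarantee is of order $\kappa s^2$. The negative half of this statement covers discontinuous and asymmetric PAMs designed for a known distribution. The positive half is attained by the PAM of [7], for any number of RPPs and without (1).

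Section II gives the model, and Section III the performance measures. Section IV states the results. Section V constructs and analyzes the hard instances, and Section VI concludes. Two longer proofs are in the appendices.

## II. Problem Formulation

### A. System Model

An *instance* is a set $\mathcal N$ of $N$ RPPs with a generation vector $X=(X_i)$ that has a joint density and finite means. A coalition subscript denotes a sum, and $Z\triangleq X_{\mathcal N}$. We write $x^+=\max(x,0)$, $x^-=\max(-x,0)$, and $\mathbb E[U;\mathcal E]=\mathbb E[U\mathbf 1_{\mathcal E}]$.

The day-ahead price and the real-time selling and buying prices are fixed, with $p^{r,s}<p^f<p^{r,b}$. Define

$$\gamma\triangleq\frac{p^f-p^{r,s}}{p^{r,b}-p^{r,s}},\qquad \kappa\triangleq\min(\gamma,1-\gamma),\qquad \ell(d)\triangleq\gamma d^++(1-\gamma)d^-.$$

Committing $c$ and delivering $x$ earns $p^fx-(p^{r,b}-p^{r,s})\,\ell(x-c)$. No decision affects the first term, so we work with the *imbalance cost* $\ell$.

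### B. Payoff Allocation Mechanisms

RPP $i$ submits a commitment $c_i\in\mathbb R$, and the aggregator commits $C\triangleq c_{\mathcal N}$. Let $C_{-i}\triangleq C-c_i$ and $d_i\triangleq x_i-c_i$. A PAM is a collection of Borel charges $y_i(c,x)$ with $y_{\mathcal N}=\ell(d_{\mathcal N})$. It may depend on the instance. The PAM of [7], which we call the *marginal PAM*, is

$$y_i=\lambda d_i,\qquad \lambda\triangleq\gamma-\mathbf 1\{d_{\mathcal N}<0\}. \tag{2}$$

The price used when $d_{\mathcal N}=0$ is immaterial, since this event has probability zero.

### C. The Game Among the RPPs

An NE is a profile of independent, possibly random, commitments with finite means, independent of $X$, at which no RPP can lower its expected charge by changing its commitment.

*Remark 1 (Symmetries):* The model is unchanged if a constant is added to both $X_i$ and $c_i$. Bounded instances can therefore be made nonnegative. Negating all generations and commitments exchanges $\gamma$ and $1-\gamma$.

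## III. Design Goals: Stability and Savings

1) *Ex-post stability:* For all $c$ and $x$,

$$y_T\le \ell(d_T)\quad\text{for all } T\subseteq\mathcal N. \tag{3}$$

This is the ex-post restricted stability of [7]. The marginal PAM has it because $\lambda d\le\ell(d)$ for every $d$.

2) *Savings:* The stand-alone and cooperative costs are

$$S_i\triangleq\min_c\mathbb E\,\ell(X_i-c),\qquad S\triangleq\sum_i S_i,\qquad S^\star\triangleq\min_c\mathbb E\,\ell(Z-c).$$

Cooperation saves $G\triangleq S-S^\star$, which is the fraction $s\triangleq G/S$ of the cost. At an NE, RPP $i$ saves $g_i\triangleq S_i-\mathbb E y_i$, and the aggregation saves

$$B\triangleq\sum_i g_i=S-\mathbb E\,\ell(Z-C).$$

The NE is *efficient* if $B=G$. Under (3), an RPP that submits its stand-alone optimum pays at most $S_i$ in expectation. Hence, at every NE,

$$0\le g_i\le B\le G\le S. \tag{4}$$

## IV. Main Results

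We begin with the limit on all ex-post stable PAMs.

**Theorem 1.** *Fix the prices, $s_0\in(0,1)$ and $\varepsilon>0$. There is an instance with bounded nonnegative generation and $|s-s_0|\le\varepsilon$ in which every NE of every ex-post stable PAM satisfies*

$$B/S\le\kappa s^2+\varepsilon.$$

Taking $s_0$ near $0$ or near $1$, and then $\varepsilon$ small, gives the following.

**Corollary 1.** *At any prices, no ex-post stable PAM guarantees an NE that attains a fixed positive fraction of the cooperative saving $G$. Nor does any guarantee an NE whose cost is within a fixed multiple of $S^\star$.*

For example, there are instances in which cooperation removes over 99% of the cost, while every such NE removes less than half. The next theorem shows that the order $\kappa s^2$ is attained.

**Theorem 2.** *In every instance, the marginal PAM has an NE, and each of its NE satisfies*

$$B/S\ge \kappa s^2/1000.$$

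Lastly, the constant in (1) is the best possible over all ex-post stable PAMs.

**Theorem 3.** *Fix the prices and $\varepsilon>0$. There is an instance with bounded nonnegative generation in which no ex-post stable PAM has an efficient NE, although the support of $Z$ is an interval on which*

$$\frac{d}{dz}\,\mathbb E[X_i\mid Z=z]\le 1+\varepsilon\quad\text{for all } i.$$

*Remark 2 (The Role of Coalitions):* Individual rationality alone causes no loss. The incremental charges $y_i=\ell(d_1+\dots+d_i)-\ell(d_1+\dots+d_{i-1})$ satisfy (3) for singletons. They have an efficient NE, in which $c_1+\dots+c_i$ is a $\gamma$-quantile of $X_1+\dots+X_i$ for every $i$.

## V. Analysis and Proofs of the Main Results

### A. Understanding Ex-Post Stability

Call $\ell(d_i)-y_i\ge0$ the *rebate* of RPP $i$. The next lemma is a finite form of the classical principle that small competing traders force competitive prices on the core [11], [12].

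**Lemma 1.** *Suppose that (3) holds and $d_id_{\mathcal N}<0$. Let $T_1,\dots,T_r$ be disjoint coalitions avoiding $i$, with each $d_{T_l}$ between $0$ and $d_{\mathcal N}$. Then the rebate of $i$ is at least $\min\{|d_i|,\sum_l|d_{T_l}|\}$.*

*Proof:* By symmetry, let $d_{\mathcal N}>0$. Applying (3) to the complement of $T_l$ gives $y_{T_l}\ge\gamma d_{T_l}$. Thus $T=\bigcup_lT_l$ has $y_T\ge\ell(d_T)$. Applying (3) to $T\cup\{i\}$ gives

$$y_i\le\ell(d_i+d_T)-\ell(d_T)=\ell(d_i)-\min\{|d_i|,d_T\}.\qquad\blacksquare$$

The difficulty in using Lemma 1 is that the RPPs choose their own imbalances. A PAM could induce small RPPs to take huge offsetting positions, so that none of them remains small. It could also induce them to randomize. The analysis has to handle both possibilities.

### B. The Hard Instances

A *template* consists of the following:

- an integrable random variable $Y$ with an everywhere positive density $f$ and a distribution function $F$ with $F(0)=\gamma$;
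- a bounded random variable $V$ with a density;
- constants $m,D>0$.

Define

$$\Lambda(c)\triangleq\mathbb E[\ell(Y-c)-\ell(Y)]=\int_0^c(F(z)-\gamma)\,dz,\qquad R(c)\triangleq m\,\mathbb P(V>c).$$

Note that $\Lambda(c)>0$ for $c\neq0$. We require of a template that

$$\sup_c\,[R(c)-\Lambda(c)]<\kappa D. \tag{5}$$

For a large integer $k$, let $\sigma=D/k$ and $\theta=m/(kD)$. Let $n=n(k)\ge k^5$ be the integer specified in Appendix A. The instance $I_k$ has one large RPP, indexed by $0$, and small RPPs $1,\dots,n$. It is built from three independent ingredients.

a. A state $\Theta\in\{0,1\}$ equals $1$ with probability $\theta$. If $\Theta=1$, then $Z$ has the law of $V$. Otherwise $Z$ has the law of $Y$ conditioned on $|Y|\le k$.

b. Three disjoint sets of small RPPs, of sizes $k$, $k$ and $k^2$, are *marked* uniformly at random. Their members receive $\xi_j=-\sigma$, $\xi_j=\sigma$ and $\xi_j=\Theta\sigma$, respectively. All others receive $\xi_j=0$.

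c. The noises $\zeta_1,\dots,\zeta_n$ are independent and uniform on $[-n^{-2},n^{-2}]$.

Set $X_j=\xi_j+\zeta_j$ for $j\ge1$, and

$$X_0=Z-\sum_{j\ge1}X_j=Z-\Theta kD+O(1/n).$$

This vector is bounded and has a joint density.

As $k\to\infty$, $Z$ tends to $Y$ in total variation, and in $L^1$ under a suitable coupling. For each fixed $c$,

$$\mathbb E\,\ell(X_0-c)\to\mathbb E\,\ell(Y)+(1-\gamma)m+\Lambda(c).$$

By convexity, the minima converge as well. Also, $0$ is a $\gamma$-quantile of each $\xi_j$. Therefore, for $j\ge1$,

$$\mathbb E\,\ell(X_0-c)-S_0\to\Lambda(c),\qquad nS_j\to D+\gamma m,\qquad n\,\mathbb E\,\ell(X_j)\to D+\gamma m. \tag{6}$$

It follows that, uniformly over commitment profiles,

$$S\to\mathbb E\,\ell(Y)+m+D,\qquad G\to m+D,\qquad B=m+D-\mathbb E\Lambda(C)+o(1). \tag{7}$$

*Remark 3 (Intuition):* In the rare state, RPP $0$ has a large shortfall that the small RPPs offset. The associated saving $m$ goes to RPP $0$ when the aggregation has a surplus. RPP $0$ can make this happen by under-committing. We will choose the template so that doing so wastes almost everything it captures.

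If RPP $0$ commits $c$ and the others commit $t$ in total, the saving that Lemma 1 guarantees to RPP $0$ turns out to be

$$\Gamma(c,t)\triangleq R(c+t)-\Lambda(c)+\mathbb E\big[\min(|Y-c|,D);\ Y\text{ lies between }c\text{ and }c+t\big].$$

Integration by parts gives the second form

$$\begin{aligned}\Gamma(c,t)={}&R(c+t)-\Lambda(c+t)+t\,(F(c+t)-\gamma)\\&-\mathbb E\big[(|Y-c|-D)^+;\ Y\text{ lies between }c\text{ and }c+t\big].\end{aligned} \tag{8}$$

The identity $\mathbb E\min((Y+D)^+,D)-\Lambda(-D)=(1-\gamma)D$ and its mirror image give

$$\Gamma(-D,t)\ge\kappa D-D\,\mathbb P(Y\ge t-D),\qquad \Gamma(D,t)\ge\kappa D-D\,\mathbb P(Y\le t+D). \tag{9}$$

A *limit pair* is a pair of independent integrable random variables $(A,\tau)$ whose total $C=A+\tau$ satisfies

$$\mathbb EF(C)=\gamma, \tag{10}$$

$$\mathbb E\,\Gamma(c,\tau)\le g\triangleq\mathbb E[R(C)-\Lambda(C)]\quad\text{for all }c\in\mathbb R. \tag{11}$$

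Here $A$ stands for the commitment of RPP $0$, and $\tau$ for the total of the others. The next lemma, proved in Appendix A, eliminates the PAM from the problem.

**Lemma 2.** *Fix a template. Suppose that an ex-post stable PAM for $I_k$ and one of its NE are given for infinitely many $k$. Then there is a limit pair, with total $C$, such that $\limsup B\le m+D-\mathbb E\Lambda(C)$ along a subsequence.*

We also need a criterion that excludes randomization of $\tau$.

**Lemma 3.** *For a limit pair, let $\Phi(t)\triangleq\mathbb EF(A+t)-\gamma$. If $\Phi(-D)<0<\Phi(D)$, then $\tau$ is almost surely a constant in $(-D,D)$.*

*Proof:* The function $\Phi$ is continuous and strictly increasing, so it has a unique zero $t_0\in(-D,D)$. Average (11) over $c$ with the law of $A$, and use (8). The expectation in the second line of (8) vanishes when $|t|\le D$. When $t>D$, its average is at most

$$(t-D)(\Phi(t)-\Phi(D))\le(t-D)\Phi(t),$$

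and the case $t<-D$ is symmetric. Hence $\mathbb E[\tau\Phi(\tau)]\le\mathbb E[(|\tau|-D)^+|\Phi(\tau)|]$. By (10), $\mathbb E\Phi(\tau)=0$. Therefore

$$\mathbb E\Big[\big(|\tau-t_0|-(|\tau|-D)^+\big)\,|\Phi(\tau)|\Big]\le0.$$

The integrand is positive unless $\tau=t_0$. $\blacksquare$

### C. Proofs of the Main Results

Theorem 2 is proved in Appendix B. The other two theorems use the same choice of $Y$.

For $\eta\in(0,\gamma)$, put $w=1-\gamma+\eta$. Let $Y_0$ equal $0$ with probability $w$, and $-1$ otherwise. For $\delta>0$, let

$$Y=Y_0+\delta^2(\nu-a_\delta), \tag{12}$$

where $\nu$ is an independent standard normal variable and $a_\delta$ is chosen so that $F(0)=\gamma$. The constants $a_\delta$ are bounded, because $\eta/w\le\mathbb P(\nu\le a_\delta)\le\gamma$. Hence $\Lambda=\Lambda_0+O(\delta^2)$ uniformly, where

$$\Lambda_0(c)=\begin{cases}(1-\gamma)c,&c\ge0,\\ \eta|c|,&-1\le c\le0,\\ \eta+\gamma(|c|-1),&c\le-1.\end{cases}$$

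*Proof of Theorem 1:* By Remark 1, assume $\gamma=\kappa$. Choose $\eta$ so that $\eta/(\gamma w)=s_0$, and fix $D\in(0,1)$. Let $m=(1+\delta)\eta$, and let $V$ have density $2|v|$ on $[-1,0]$. Then

$$R=(1+\delta)R_0,\qquad R_0(c)\triangleq\eta\min(c^-,1)^2.$$

We have $R_0\le\Lambda_0$, with equality only at $-1$ and $0$. In particular, (5) holds for small $\delta$. We claim that any limit pairs chosen along a sequence $\delta\to0$ satisfy

$$\liminf\,\mathbb E\Lambda(C)\ge\eta(1-\gamma)/w. \tag{13}$$

*a. Passing to the limit.* From (11) with $c=0$,

$$0\le\mathbb ER_0(\tau)\le g\le\delta\,\mathbb ER_0(C)-\mathbb E[\Lambda_0(C)-R_0(C)]+O(\delta^2). \tag{14}$$

So $g\to0$ and $\mathbb E|C|$ is bounded. By independence, $\mathbb E|\tau-\mathbb E\tau|\le2\mathbb E|C|$. If $|\mathbb E\tau|$ tended to infinity along a subsequence, (9) and (11) would give $g\ge\kappa D-o(1)$. The pairs are therefore tight.

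Take any subsequence that converges in law, to $(A_*,\tau_*)$ say. By (14), $C_*=A_*+\tau_*$ takes only the values $-1$ and $0$. Let $\pi=\mathbb P(C_*=-1)$. Then

$$\liminf\,\mathbb E\Lambda(C)\ge\eta\pi,\qquad g\le\delta(\eta\pi+o(1)). \tag{15}$$

It remains to refute the supposition $\pi<(1-\gamma)/w$, which is equivalent to $w(1-\pi)>\eta$.

*b. The small RPPs commit zero in total.* The variables $A_*$ and $\tau_*$ are independent with a bounded sum, so both are bounded. Let $\bar\tau$ be the top of the support of $\tau_*$. The sum attains its maximum $0$ only when both terms attain theirs. Hence $\mathbb P(\tau_*=\bar\tau)\ge1-\pi$.

If $\bar\tau\ne0$, choose $0<x<\min(D,|\bar\tau|)$. The definition of $\Gamma$ and the portmanteau theorem give

$$\begin{aligned}\liminf\,\mathbb E\Gamma(-x,\tau)&\ge-\eta x+w(1-\pi)x>0&&\text{if }\bar\tau>0,\\ \liminf\,\mathbb E\Gamma(x,\tau)&\ge-(1-\gamma)x+wx>0&&\text{if }\bar\tau<0.\end{aligned}$$

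Both contradict (11), since $g\to0$. Thus $\bar\tau=0$. Also $\mathbb ER_0(\tau_*)=0$ by (14), so $\tau_*=0$ almost surely.

*c. The large RPP can do better.* Now $A_*=C_*$, and hence

$$\Phi(D)\to1-\pi w-\gamma>0,\qquad\Phi(-D)\to(1-\pi)(1-w)-\gamma<0.$$

For small $\delta$, Lemma 3 shows that $\tau$ is a constant $t\in(-D,D)$. By (8) and (11),

$$g\ge R(z)-\Lambda(z)+t\,(F(z)-\gamma)\quad\text{for all }z.$$

At $z=-1+\delta^{3/2}$, we have $R-\Lambda=\eta\delta+o(\delta)$ and $F-\gamma\to-\eta$. At $z=\delta^{3/2}$, we have $R-\Lambda=o(\delta)$ and $F-\gamma\to1-\gamma$. The convex combination of these two inequalities that cancels $t$ yields

$$g\ge\delta\big(\eta(1-\gamma)/w-o(1)\big).$$

This contradicts (15), and so proves (13).

*d. The savings.* Let $\bar B$ be the supremum of $B$ over all ex-post stable PAMs for $I_k$ and all their NE. Let $k\to\infty$, then $\delta\to0$, and then $D\to0$. By (7), Lemma 2 and (13),

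$$S\to(1-\gamma)(1-w)+\eta=\gamma w,\qquad G\to\eta,\qquad\limsup\bar B\le\eta-\frac{\eta(1-\gamma)}{w}=\frac{\eta^2}{w}.$$

Thus $s\to s_0$ and $\limsup\bar B/S\le\eta^2/(\gamma w^2)=\kappa s_0^2$. $\blacksquare$

*Proof of Theorem 3:* Let $\phi\ge0$ be smooth and supported in $[-3/2,-1/2]$, with $\phi(-1)>0$ and $|\phi'|\le\varepsilon/2$. Take $Y$ from (12). Let $m=\mathbb E\phi(Y)$, let $V$ have density $\phi f/m$, and choose $D>m/\kappa$. Then (5) holds, $R(c)=\mathbb E[\phi(Y);Y>c]$, and $R(0)=0$.

At $c^\circ=-1-\eta$, as $\delta\to0$,

$$R(c^\circ)\to(\gamma-\eta)\phi(-1),\qquad\Lambda(c^\circ)\to(1+\gamma)\eta.$$

Fix $\eta$, and then $\delta$, small enough that $R(c^\circ)>\Lambda(c^\circ)$.

*a. Slopes.* In $I_k$, the support of $Z$ is $[-k,k]$. Let $a=(1-\theta)/\mathbb P(|Y|\le k)$, which tends to $1$. By Bayes' rule,

$$\psi(z)\triangleq kD\,\mathbb P(\Theta=1\mid Z=z)=\frac{\phi(z)}{a+\theta\phi(z)/m}.$$

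Hence $|\psi'|\le|\phi'|/a\le\varepsilon$ for large $k$. Since $\mathbb E[X_0\mid Z=z]=z-\psi(z)$ and $\mathbb E[X_j\mid Z=z]=\psi(z)/n$, all slopes are at most $1+\varepsilon$.

*b. Inefficiency.* Suppose that infinitely many $I_k$ admit an ex-post stable PAM with an efficient NE. By (7) and Lemma 2, some limit pair has $\mathbb E\Lambda(C)=0$. Then $C=0$, $\tau$ is a constant $t$, and $g=0$.

If $t=0$, then $\Gamma(c^\circ,0)>0$. If $t>0$, take $0<x<\min(t,D)$. Since $\Lambda(-x)=\mathbb E[Y+x;\,-x<Y<0]$, we get

$$\Gamma(-x,t)\ge x\,\mathbb P(0<Y<t-x)>0.$$

The case $t<0$ is symmetric. Each case contradicts (11). $\blacksquare$

## VI. Conclusion

When RPPs choose their own commitments, requiring the ex-post core at every commitment profile reduces a cooperative saving $s$ to order $\kappa s^2$ in the worst case. Knowledge of the distribution does not let the designer avoid this loss. Among ex-post stable PAMs, that of Khazaei and Zhao has the best worst-case saving up to an absolute constant, and the best possible slope threshold. We have not optimized the constant $1000$. The hard instances use many dependent RPPs, so better guarantees may hold for small or independent aggregations.

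## Appendix A: Proof of Lemma 2

We first record a grouping lemma, based on the usual Steinitz reordering and pigeonhole argument.

**Lemma 4.** *For $u\ge1$ and $\epsilon\in(0,1)$, there is an integer $Q(u,\epsilon)\ge1$ with the following property. Suppose that $r$ numbers and their sum all lie in $[-u,u]$. Then all but $\epsilon r+Q$ of them can be placed in disjoint groups of size at most $Q$, each with sum in $[-\epsilon,\epsilon]$.*

*Proof:* Let $Q_0=\lceil2u/\epsilon^2\rceil$. While at least $Q_0$ negative and $Q_0$ nonnegative terms remain, list $Q_0$ terms, choosing a negative one exactly when the running sum is nonnegative. The $Q_0+1$ running sums lie in $[-u,u]$, so two differ by at most $\epsilon^2$. Remove the terms between them as a group.

When this process stops, the remaining terms have total absolute value at most $u+r\epsilon^2+2Q_0u$. At most $\epsilon r+(2Q_0+1)u/\epsilon$ of them exceed $\epsilon$ in absolute value. Make the others singleton groups, and take $Q=\lceil(2Q_0+1)u/\epsilon\rceil$. $\blacksquare$

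In $I_k$, we set $Q=Q(k,k^{-3})$ and $n=k^5Q$. Error terms below refer to $k\to\infty$. They are uniform over PAMs, equilibria and RPPs, but may depend on the template and on a fixed deviation.

Consider an NE, and let $\mu_i=\mathbb Ec_i$. By (4), $\mathbb E|Z-C|\le S/\kappa$. So a constant $K$, independent of $k$, bounds $S$, $\sum_i\mathbb E|X_i|$ and $\mathbb E|C|$.

In any fixed order, the partial sums of $c_i-\mu_i$ form a martingale whose last term has $L^1$ norm at most $2K$. Doob's maximal inequality gives, for any fixed disjoint coalitions $T_l$,

$$\mathbb P\Big(\max_l|c_{T_l}-\mu_{T_l}|>u\Big)\le4K/u. \tag{16}$$

*Part 1) Large commitments come in offsetting pairs.* We claim that the following holds for a constant $H\ge K$ depending only on $K$ and $\gamma$.

> $(*)$ Suppose that disjoint coalitions $T_l$ avoid $i$, and each $\mu_{T_l}$ has the sign opposite to $\mu_i$ with $|\mu_{T_l}|\le|\mu_i|-H$. Then $\sum_l|\mu_{T_l}|<H$.

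Suppose not, with $\mu_i>0$ say, and let $i$ deviate to $H/2$. By (16) and Markov's inequality, outside an event of probability $O(K/H)$, all the quantities

$$d_i,\qquad d_{T_l},\qquad\textstyle\sum_ld_{T_l},\qquad d_{\mathcal N}$$

are within $H/8$ of $-H/2$, $|\mu_{T_l}|$, $\sum_l|\mu_{T_l}|$ and $\mu_i-H/2$, respectively. Then $d_{\mathcal N}>0$ and every $d_{T_l}\le d_{\mathcal N}$. The nonnegative $d_{T_l}$ sum to at least $7H/8\ge|d_i|$. Lemma 1 gives $y_i\le-3\kappa H/8$.

On the exceptional event, $y_i\le|X_i|+H/2$. Thus $g_i\ge3\kappa H/8-O(K)$, which contradicts (4) for large $H$. This proves $(*)$.

We deduce that the RPPs can be partitioned into *blocks* $T$ of size at most two with $|\mu_T|\le10H$. Let $M=\max_i|\mu_i|$. If $M\le10H$, use singletons. Otherwise, suppose by symmetry that $M$ is attained by a positive mean.

By $(*)$, the negative means of size at most $M-H$ have total size below $H$. Since $|\mathbb EC|\le H$, some negative mean has size above $M-H$. By $(*)$ again, the positive means of size at most $M-2H$ have total below $H$. Call the remaining nonzero means *extreme*.

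Pair positive extreme means with negative ones until one kind runs out. Each pair has a sum of size below $2H$. Fix one pair and apply $(*)$ to each of its members. This shows that the sums of the other pairs have total size below $2H$. The unpaired extreme means all have one sign, and their total size is below

$$H+2H+2H+2H<M-2H.$$

So there are none. The pairs and the remaining singletons are the required blocks.

*Part 2) Rebates are forced.* By (16), with probability $1-O(1/k)$, the block commitments and their sum lie in $[-k,k]$. Apply Lemma 4 to them. This produces disjoint groups $T$ of at most $2Q$ RPPs with $|c_T|\le k^{-3}$, which omit $O(nk^{-3}+Q)$ RPPs. The groups depend only on the equilibrium commitments.

Fix an RPP $i$, and discard the groups containing $0$ or $i$. The marks are independent of the commitments. So the marked RPPs other than $i$ lie in distinct remaining groups, except with probability

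$$O(1/k)+O\big(k^2(k^{-3}+Q/n)\big)+O(k^4Q/n)=O(1/k).$$

This estimate also holds conditionally on $\Theta$ and on which marked set, if any, contains $i$. When the groups are distinct, the group of a marked RPP $j$ has imbalance $\xi_j+O(k^{-3})$.

Now let $i$ deviate to a constant. Under the same conditioning, $|d_{\mathcal N}|\ge2\sigma$ with probability $1-o(1)$, because $Y$ and $V$ have densities. Lemma 1 therefore shows that, outside an event of conditional probability $o(1)$,

$$d_id_{\mathcal N}<0\ \Longrightarrow\ \ell(d_i)-y_i\ge\min\{|d_i|,(1-o(1))D\}. \tag{17}$$

If $\Theta=1$ and $d_{\mathcal N}>0$, the third marked set lets us replace $D$ by $kD$ in (17).

*Part 3) The large RPP.* Let $\tau=C_{-0}$, and let RPP $0$ deviate to a fixed $c$. When $\Theta=0$ and $Z$ lies between $c$ and $c+\tau$, (17) gives a rebate of at least $\min(|Z-c|,D)-o(1)$. When $\Theta=1$ and $Z>c+\tau$, it gives at least $(1-o(1))kD$. Since $\theta kD=m$, (6) yields

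$$g_0\ge\mathbb E\,\Gamma(c,\tau)-o(1). \tag{18}$$

*Part 4) Most small RPPs commit almost zero.* The Marcinkiewicz–Zygmund inequality [13] states that $\mathbb E(\sum_j\chi_j^2)^{1/2}\le K_0\,\mathbb E|\sum_j\chi_j|$ for independent centered $\chi_j$, with an absolute constant $K_0$. With Jensen's inequality, it gives

$$\sum_j\big(\mathbb E|c_j-\mu_j|\big)^2=O(1).$$

Call $j\ge1$ *regular* if $\mathbb E|c_j-\mu_j|\le1/k$ and $g_j\le1/k$. By this bound and (4), all but $O(k^2)$ RPPs are regular.

Fix $x\in(0,D/2]$, and let a regular $j$ deviate to $c=\pm x$. By (3) and (17), its charge is at most the marginal charge (2), except with probability $o(1)$. Since $X_j=o(1)$,

$$g_j\ge-c\,\big(\mathbb EF(C_{-j}+c)-\gamma\big)-o(1).$$

Regularity and the uniform continuity of $F$ then give

$$\mathbb EF(C-\mu_j-x)\le\gamma+o(1),\qquad\mathbb EF(C-\mu_j+x)\ge\gamma-o(1). \tag{19}$$

Let $\mu^*$ solve $\mathbb EF(C-\mu^*)=\gamma$. The laws of $C$ are tight and $F$ is strictly increasing. Hence $\mu^*$ is bounded, and $\mathbb EF(C-\mu^*\pm x)$ stays bounded away from $\gamma$. So (19) forces $|\mu_j-\mu^*|<2x$ for all regular $j$ when $k$ is large. As $x$ is arbitrary, $\mu_j=\mu^*+o(1)$ uniformly over regular $j$.

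The blocks that contain a non-regular RPP contribute $O(k^2)$ to $\mathbb EC$. Summing over all blocks gives

$$\mathbb EC=(n-O(k^2))(\mu^*+o(1))+O(k^2).$$

Thus $\mu^*\to0$, and

$$\mathbb EF(C)\to\gamma,\qquad\max_{j\text{ regular}}\mathbb E|c_j|\to0. \tag{20}$$

*Part 5) Accounting.* Let a regular $j$ deviate to $0$. Outside the exceptional event of (17), it receives a rebate of $(1-o(1))\sigma$ in each of three cases:

- it is in the first marked set and $Z>C_{-j}$;
- it is in the second marked set and $Z<C_{-j}$;
- it is in the third marked set, $\Theta=1$ and $Z<C_{-j}$.

We have $k\sigma=D$ and $\theta k^2\sigma=m$. So (6) and (20) give

$$ng_j\ge D+m-\mathbb ER(C)-o(1).$$

Sum over the regular RPPs and subtract from the expression for $B$ in (7). The other small RPPs have $g_j\ge0$, so

$$g_0\le\mathbb E[R(C)-\Lambda(C)]+o(1). \tag{21}$$

Finally, $\mathbb E|\tau-\mathbb E\tau|\le2K$. If $|\mathbb E\tau|\to\infty$ along a subsequence, then (9) and (18) give $g_0\ge\kappa D-o(1)$, contrary to (5) and (21). Hence $(c_0,\tau)$ is bounded in $L^1$. A subsequence converges in law to an independent integrable pair.

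The functions $F$, $R$ and $\Gamma(c,\cdot)$ are bounded and continuous, and $\Lambda$ is nonnegative and continuous. So (20) gives (10). Fatou's lemma with (18) and (21) gives (11), and with (7) it gives the bound on $B$. $\blacksquare$

## Appendix B: Proof of Theorem 2

In this appendix, $F$ denotes the distribution function of $Z$, and $q$ satisfies $F(q)=\gamma$. By Remark 1, assume that $0$ is a stand-alone optimum of every RPP and that $q\ge0$. Put

$$b\triangleq\frac{S}{\gamma(1-\gamma)}.$$

Then $\sum_i\mathbb EX_i^+\le(1-\gamma)b$ and $\sum_i\mathbb EX_i^-\le\gamma b$. In particular, $q\le\mathbb EZ^+/(1-\gamma)\le b$.

Under (2), an RPP $i$ that commits $c$ saves $h_i(c)-cU_i(c)$, where

$$\begin{aligned}h_i(c)&\triangleq\mathbb E[X_i^+;Z<C_{-i}+c]+\mathbb E[X_i^-;Z>C_{-i}+c]\ge0,\\ U_i(c)&\triangleq\mathbb EF(C_{-i}+c)-\gamma.\end{aligned}$$

We will show that a large loss requires $F(C)$ to fluctuate, and that such fluctuation itself guarantees a saving.

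*Part 1) Existence and bounded supports.* Restrict commitments to $[-6b,6b]$. Expected charges are continuous because $Z$ has no atoms. A game with compact metric strategy sets and continuous payoffs has a mixed NE [14].

Consider any NE of the restricted or the unrestricted game. The deviation to $0$ gives (4). Let $v_i$ be a zero of $U_i$. It minimizes $\mathbb E\ell(Z-C_{-i}-c)$ over $c$, and by independence the minimum is at most $\mathbb E\ell(Z-C)\le S$. Markov's inequality gives

$$U_i(v_i-2b)\le-\gamma/2,\qquad U_i(v_i+2b)\ge(1-\gamma)/2. \tag{22}$$

If $v_i>4b$, committing $2b$ would save at least $\gamma b>S$, contrary to (4). The case $v_i<-4b$ is symmetric, so $|v_i|\le4b$. For $c\le-6b$, it follows that

$$h_i(c)-cU_i(c)\le h_i(0)+\mathbb EX_i^--3\gamma b<h_i(0).$$

Commitments $c\ge6b$ are likewise strictly worse than $0$. Thus a restricted NE is an unrestricted NE, and every NE is supported in $[-6b,6b]$.

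*Part 2) The price is balanced on average.* As in the pure-strategy argument of [7], we add up first-order conditions. Let $u(t)=\mathbb EF(C+t)-\gamma$. Sum over $i$ the expected charge of RPP $i$ when it alone replaces $c_i$ by $c_i+t$. The result is

$$\mathbb E\ell(Z-C)+\int_0^tu(t')\,dt'+(N-1)\,t\,u(t).$$

This is minimized at $t=0$, and $u$ is continuous. Hence $u(0)=0$, and we can define

$$r\triangleq\mathbb E(F(C)-\gamma)^+=\mathbb E(F(C)-\gamma)^-.$$

*Part 3) The loss is at most $136br$.* We use a first-passage argument of Hoffmann-Jørgensen type. Both $\mathbb E|Z-C|$ and $\mathbb E|Z-q|$ are at most $S/\kappa\le b$. Hence $|\mathbb EC-q|\le2b$. By independence and Jensen's inequality, $\mathbb E|c_T-\mathbb Ec_T|\le2b$ for every coalition $T$.

The martingale $M_l=\mathbb E[C\mid c_1,\dots,c_l]-q$ starts in $[-2b,2b]$ and has steps of size at most $12b$. Let $\mathcal E$ be the event that it ever exceeds $4b$. At the first such time it is at most $16b$. The remaining sum is centered and independent of the past, and its positive and negative parts have means at most $b$. Therefore

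$$\mathbb E[(C-q)^+;\mathcal E]\le17b\,\mathbb P(\mathcal E),\qquad\mathbb P(C>q+2b,\ \mathcal E)\ge\mathbb P(\mathcal E)/2.$$

As in (22), $F(q+2b)-\gamma\ge(1-\gamma)/2$. It follows that

$$\mathbb E[(C-q)^+(F(C)-\gamma)^+;\mathcal E]\le17b(1-\gamma)\,\mathbb P(\mathcal E)\le68b\,\mathbb E[(F(C)-\gamma)^+;\mathcal E].$$

Outside $\mathcal E$, we have $C-q\le4b$. So $\mathbb E[(C-q)^+(F(C)-\gamma)^+]\le68br$. The negative parts obey the same bound, and thus

$$G-B=\mathbb E\int_q^C(F(z)-\gamma)\,dz\le\mathbb E[(C-q)(F(C)-\gamma)]\le136br. \tag{23}$$

*Part 4) A two-producer inequality.* Let $W_i=C_{-i}+v_i$, so that $\mathbb EF(W_i)=\gamma$. Define $\alpha_i(z)=\mathbb P(W_i\le z)$ and $\beta_i(z)=\mathbb P(W_i\ge z)$. Since $F$ is nondecreasing with values in $[0,1]$,

$$\gamma-\beta_i(z)\le F(z)\le\gamma+\alpha_i(z). \tag{24}$$

We claim that

$$\alpha_i(z)+\beta_j(z)\ge r/3\quad\text{for all }i\ne j\text{ and all }z. \tag{25}$$

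Write $\alpha=\alpha_i(z)$ and $\beta=\beta_j(z)$. By (24), $\gamma-F(W_i)\le\beta$ whenever $W_i>z$. Hence

$$\mathbb E(F(W_i)-\gamma)^+=\mathbb E(F(W_i)-\gamma)^-\le\alpha+\beta.$$

Symmetrically, $\mathbb E(F(W_j)-\gamma)^-\le\alpha+\beta$.

Let $J=C-c_i-c_j+v_i+v_j$, which is independent of $c_i$ and $c_j$. Then $W_j=J+c_i-v_i$ and $W_i=J+c_j-v_j$. There are two cases.

- If $\mathbb P(J\ge z)\ge1/2$, then $\mathbb P(c_i\ge v_i)\le2\beta$. So $C\le W_i$ except with probability $2\beta$, and $r\le\alpha+3\beta$.
- If $\mathbb P(J\le z)\ge1/2$, then $\mathbb P(c_j\le v_j)\le2\alpha$. So $C\ge W_j$ except with probability $2\alpha$, and $r\le3\alpha+\beta$.

This proves (25).

*Part 5) The saving.* Let $P=\min\{\sum_iX_i^+,\sum_iX_i^-\}$ be the volume of offsetting errors. With $\lambda^\star=\gamma-\mathbf 1\{Z<q\}$, we have $S^\star=\mathbb E[\lambda^\star Z]$. Hence

$$G=\sum_i\big(\mathbb E[X_i^+;Z<q]+\mathbb E[X_i^-;Z>q]\big)=\mathbb EP+\mathbb E[Z;\,0<Z<q].$$

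Each RPP can deviate to $v_i$, so

$$B\ge\sum_ih_i(v_i)=\mathbb E\sum_i\big(X_i^+\beta_i(Z)+X_i^-\alpha_i(Z)\big).$$

Let $0\le\rho\le r/3$. In each realization, match $P$ units of positive error with $P$ units of negative error. Matched units belong to different RPPs, so by (25) they contribute at least $\rho P$ to the last sum.

If $Z>0$ and $F(Z)\le\gamma-\rho$, then by (24) the $Z$ unmatched units contribute at least $\rho Z$. Since $F(Z)$ is uniform, the rest of the event $\{0<Z<q\}$ has probability at most $\rho$. Using $q\le b$, we obtain

$$B\ge\rho\,(G-\rho b). \tag{26}$$

If $B\ge G/10$, the theorem is immediate. Otherwise, (23) gives $r/3\ge G/(454b)$. Taking $\rho=G/(454b)$ in (26) yields $B\ge G^2/(500b)$. Therefore

$$\frac BS\ge\frac{\gamma(1-\gamma)s^2}{500}\ge\frac{\kappa s^2}{1000}.\qquad\blacksquare$$
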